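# COUNTING THE WAIT: A SHORT REGRET PROOF FOR BUDGETED LATENCY-TIERED ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router for large language model (LLM) services can pay for an immediate answer or accept a free one that arrives later and is worth less. Anonymous (2026) showed that the algorithm `EQF-LADA` never exceeds its budget and has regret $\widetilde O(\sqrt{KT}+\sqrt{KM_B}+K\Psi_g^{\mathrm{cert}}(T))$ under arbitrary reward–delay dependence. We prove this theorem, for the same algorithm and with the same explicit constants, from Hoeffding's inequality and two counting observations. First, pending requests have distinct ages, so their bias is bounded by a fixed function of the sample count. Second, the algorithm's credit rule computes a floor function, from which feasibility and rounding loss can both be read off. The argument also sharpens the delay term: regret is sublinear for every discount kernel that tends to zero.

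## 1 INTRODUCTION

When a service offers a paid fast tier and a free slow tier, a delay costs the router twice: the answer loses value, and the router learns that value late. *The Price of Waiting* (Anonymous, 2026), cited below as PW, studies this problem under a hard budget. Its main result is a feasibility and regret guarantee for `EQF-LADA` (PW, Theorem 4, with explicit forms in its Eqs. (52)–(53)).

Two features separate this problem from a textbook upper confidence bound (UCB) analysis. Confidence widths depend on which requests are still pending, and fractional allocations must be executed without ever overspending. The proof in PW, the only one we know of, handles the first by following each request through all later selections of its arm and exchanging a double sum. It handles the second through a two-sided credit invariant and a telescoping sum weighted by the slope of the frontier.

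Both steps can be replaced by counting. This note makes three contributions.

(1) **A width that depends only on the count.** An action used $n$ times has at most $n$ pending requests, all of different ages. This bounds its width at each round without reference to the arrival history. One pigeonhole sum then covers both service modes, replacing the charging lemma and the separate width calculations (PW, Lemmas 7 and 12 and Eq. (50)).

(2) **A closed form for the scheduler.** If the target mixture gives weight $\theta$ to its costlier endpoint, that endpoint is played exactly $\lfloor r\theta\rfloor$ times in the first $r$ rounds of the epoch. This identity replaces the invariant, the slope and the telescoping (PW, Lemmas 9 and 11).

(3) **A sharper delay term.** For fixed $K$, the bound in PW is sublinear when $\Psi_g^{\mathrm{cert}}(T)\log T=o(T)$. Ours is sublinear whenever the kernel tends to zero.

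The model and algorithm are those of PW. We also keep its use of optimism, its concentration event and its count of epochs, all proved again below. The only inequality we import is Hoeffding's.

**Related Work** *Delayed and partial feedback.* The argument follows the UCB approach of Auer et al. (2002). Lancewicki et al. (2021) impute extreme values for missing rewards. Han (2026) combines such imputation with running minima, in a model without budgets or discounting. The closest precedent for (1) is Gael Manegueu et al. (2020), who bound the expected bias from polynomially tailed delays by placing all pulls of an arm in the most recent rounds. We apply their idea pathwise to the envelopes of PW. Romano et al. (2022) likewise use a count-dependent bias term for rewards paid in installments.

*Budget-constrained learning and allocation.* The linear programming benchmark and its optimistic version come from bandits with knapsacks (Badanidiyuru et al., 2018; Agrawal & Devanur, 2014). Flajolet & Jaillet (2015) execute mixtures by deterministic load balancing. That an error accumulator traces a rounded straight line is classical (Bresenham, 1965), and (2) recognizes the credit rule as such an accumulator. Appendix D of PW uses a related ceiling schedule for a known, fixed edge.

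## 2 Problem Formulation

There are $T\ge2$ rounds and $K$ arms. In round $t$ the learner picks an action $A_t\in\mathcal S=[K]\times\{\texttt{Imm},\texttt{Del}\}$. The costs $C_{(i,\texttt{Imm})}=c_i>0$ and $C_{(i,\texttt{Del})}=0$ are known, and $c_{\min},c_{\max}$ are the smallest and largest $c_i$. The budget is $B\ge0$, and $b=B/T$.

**Assumption 1** (Fresh outcomes)**.** Given all earlier actions and outcomes and the choice $A_t=(i,o)$, the reward and delay $(R_t,D_t)\in[0,1]\times[0,\infty]$ have an unknown joint law $\mathsf P_i$ that depends only on $i$.

**Action values.** Let $g:[0,\infty]\to[0,1]$ be known and nonincreasing, with $g(\infty)=\lim_{d\to\infty}g(d)$. The request of round $t$ is worth $X_t=R_t$ in immediate mode and $X_t=R_tg(D_t)$ in delayed mode. Write $V_a$ for the mean value of action $a$. Since $g\le1$, we have $V_{(i,\texttt{Del})}\le V_{(i,\texttt{Imm})}$.

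**Information from pending requests.** An immediate value is seen before the next decision. A delayed request from round $s$ is seen before decision $t$ if $s+\lceil D_s\rceil\le t-1$, and is otherwise *pending*. A pending request of age $k=t-s$ has $D_s>k-1$, so
$$0\le X_s\le u_k:=\sup_{d>k-1}g(d).\tag{1}$$
For integer delays one may take $u_k=g(k)$ instead. In both cases $u_1\ge u_2\ge\cdots$. Put
$$\Psi(n)=u_1+\dots+u_n,\qquad \psi(n)=\Psi(n)/n .$$
The averages $\psi(n)$ are nonincreasing, and $\Psi(T)$ is the quantity $\Psi_g^{\mathrm{cert}}(T)$ of PW. These are the two clocks that PW specifies. Appendix B.2 covers general ones.

**Objective and benchmark.** A non-anticipating policy is *feasible* if $\sum_tC_{A_t}\le B$ almost surely. It then takes at most $M_B=\min\{T,\lfloor B/c_{\min}\rfloor\}$ immediate actions. Let $\mathrm{OPT}$ be the supremum of $\mathbb E\sum_tX_t$ over feasible policies that know the laws $\mathsf P_i$. The learner's regret is $R_B(T)=\mathrm{OPT}-\mathbb E\sum_tX_t$, which is at most $T$.

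## 3 An Upper Bound on the Budgeted Oracle

Define
$$F=\max\Big\{\sum_ax_aV_a:\ x\text{ is a probability vector on }\mathcal S,\ \sum_ax_aC_a\le b\Big\}.\tag{2}$$
Assumption 1 gives $\mathbb EX_t=\mathbb EV_{A_t}$ under any policy. The action frequencies of a feasible run are admissible in Eq. (2), so $\mathrm{OPT}\le TF$. Hence
$$R_B(T)\le\mathbb E\Big[TF-\sum_{t=1}^TV_{A_t}\Big].\tag{3}$$
Nothing else about the oracle is needed.

## 4 Algorithm Design

This section restates Algorithm 2 of PW.

### 4.1 Discount-Censored Indices

Let $L_T=\log(4KT^3)$ and $\beta_n=\sqrt{L_T/(2n)}$. Before decision $t$, set $\widehat X_s(t)=X_s$ if request $s$ has been seen, and $\widehat X_s(t)=u_{t-s}$ if it is pending. If action $a$ has been used $n=n_a(t)\ge1$ times before round $t$, its index is
$$U_a(t)=\min\Big\{1,\ \frac1n\sum_{s<t:\,A_s=a}\widehat X_s(t)+\beta_n\Big\}.\tag{4}$$
An unused action has index $1$. Ties between actions are broken in a fixed order.

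### 4.2 Epoch-Local Quantized Frontier LADA

If $B=0$, `EQF-LADA` always plays the delayed action of largest index. If $B\ge Tc_{\max}$, it always plays the immediate action of largest index. Otherwise it proceeds as follows, with a parameter $\varepsilon\in(0,1]$.

**Optimistic frontier and epochs.** The running minimum of each index is rounded up to a grid:
$$\widetilde U_a(t)=\min\Big\{1,\ \varepsilon\Big\lceil\varepsilon^{-1}\min_{s\le t}U_a(s)\Big\rceil\Big\}.\tag{5}$$
Set $c_0=0$, $z_0=\max_i\widetilde U_{(i,\texttt{Del})}(t)$, and $z_i=\widetilde U_{(i,\texttt{Imm})}(t)$ for $i\in[K]$. *Playing $i\ge1$* means choosing $(i,\texttt{Imm})$. *Playing $0$* means choosing a delayed action that currently attains $z_0$. An *epoch* is a maximal run of rounds on which $(z_0,\dots,z_K)$ is constant.

The *target* $(c^*,z^*)$ of an epoch is the highest point of cost at most $b$ in the polygon $\operatorname{conv}\{(c_j,z_j):0\le j\le K\}$, taking the cheapest if there are several. It is a corner of the polygon truncated at cost $b$. It is therefore either an original vertex or the point where an edge crosses cost $b$.

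**Budget-feasible scheduling.** If the target is a vertex, that vertex is played throughout the epoch. Otherwise let the edge have endpoints $\ell,h$ with $c_\ell<b<c_h$. A credit $W$ starts the epoch at $0$, and each round runs
$$\text{play }h\text{ if }W+b-c_h\ge0,\text{ and }\ell\text{ otherwise};\qquad W\leftarrow W+b-C_{A_t}.\tag{6}$$

## 5 Theoretical Analysis

**Hard-budget regret.** The bound involves an epoch count, a sampling term and a delay term:
$$J=1+(K+1)\lceil1/\varepsilon\rceil,\qquad S(N)=\min\{K,N\}+2\sqrt{2KNL_T},\qquad \Lambda=\sum_{j=1}^T\psi(\lceil j/K\rceil).$$
Since $\psi(\lceil j/K\rceil)\le K\Psi(T)/j$ for $j\le T$,
$$\Lambda\le K\Psi(T)(1+\log T).\tag{7}$$

**Theorem 1** (Feasibility and Regret of `EQF-LADA`)**.** *Let Assumption 1 hold, $B\ge0$ and $\varepsilon\in(0,1]$. On every run, `EQF-LADA` satisfies $\sum_{s\le t}C_{A_s}\le tb$ for all $t\le T$. Moreover,*
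$$R_B(T)\le J+T\varepsilon+S(M_B)+S(T)+\Lambda+\frac1T.\tag{8}$$
*In particular, the choice $\varepsilon_T=\min\{1,\sqrt{(K+1)/T}\}$ gives*
$$R_B(T)=\widetilde O\big(\sqrt{KT}+\sqrt{KM_B}+K\Psi_g^{\mathrm{cert}}(T)\big).\tag{9}$$

Appendix A contains the proof. Substituting Eq. (7) into Eq. (8), and recalling $R_B(T)\le T$, recovers the explicit bound (52) of PW term by term.

**Slowly decaying kernels.** Keeping $\Lambda$ in place of its upper bound gives more.

**Corollary 1** (Vanishing Kernels)**.** *Fix $K$ and $g$, and use $\varepsilon_T$. If $g(\infty)=0$, then $R_B(T)=o(T)$ uniformly over budgets, costs and outcome laws. If $g(d)=(1+d)^{-\alpha}$ with $0<\alpha<1$, then $\Lambda\le K^\alpha T^{1-\alpha}/(1-\alpha)^2$.*

For this power law, the delay term in PW has order $KT^{1-\alpha}\log T$.

**Cost-penalized regret.** The same argument yields Theorem 3 of PW. It concerns `DC-LADA`, which has no budget and plays an action maximizing $U_a(t)-C_a$. Let $\Delta_a=\max_{a'}(V_{a'}-C_{a'})-(V_a-C_a)$, so that $\Delta_a\le G:=1+c_{\max}$.

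**Corollary 2** (Regret of `DC-LADA`)**.** *Under Assumption 1, `DC-LADA` satisfies $\mathbb E\sum_t\Delta_{A_t}\le2K+4\sqrt{KTL_T}+\Lambda+G/T$.*

Both corollaries are proved in Appendix B.1.

## 6 Conclusion

Distinct ages turn delayed feedback into a count-dependent bias, and the credit rule is a floor function. With these two facts, the guarantee for `EQF-LADA` becomes an ordinary UCB calculation. We make no claim that its dependence on $K$ is optimal.

## A Regret Analysis

We use Hoeffding's (1963) inequality in the following form: the average of $n$ i.i.d. variables in $[0,1]$ differs from its mean by more than $\beta$ with probability at most $2e^{-2n\beta^2}$.

### A.1 Pending requests have distinct ages

**Lemma 1** (Total overestimation)**.** *Under any policy, let $N_{\mathrm I}$ and $N_{\mathrm D}$ be the numbers of immediate and delayed rounds. With probability at least $1-T^{-2}$, we have $U_a(t)\ge V_a$ for all $a$ and $t$, and*
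$$\sum_{t=1}^T\big(U_{A_t}(t)-V_{A_t}\big)\le S(N_{\mathrm I})+S(N_{\mathrm D})+\Lambda .$$

*Proof.* For each action, draw $T$ i.i.d. outcomes in advance and give the $j$-th to its $j$-th use. By Assumption 1, this preserves the law of the run. By Hoeffding's inequality and a union bound, except with probability $2K\cdot T\cdot2e^{-L_T}=T^{-2}$, the first $n$ values of every action $a$ average to within $\beta_n$ of $V_a$, for all $n\le T$. Assume this event.

Let $n=n_a(t)\ge1$. By Eq. (1), the sum in Eq. (4) is at least the sum of the $n$ true values, and exceeds it by at most the envelopes of the pending requests. There are at most $n$ such requests and their ages are distinct, so the excess is at most $u_1+\dots+u_n$. Therefore
$$0\le U_a(t)-V_a\le2\beta_n+\psi(n),\tag{10}$$
with $\psi(n)$ absent if $a$ is immediate. When $n=0$, the difference lies in $[0,1]$.

Now list the counts $n_{A_t}(t)$ over the $N$ rounds of one mode. Each integer appears at most $K$ times, once per arm. So the zeros contribute at most $\min\{K,N\}$, and the $j$-th smallest positive count is at least $\lceil j/K\rceil$. The terms $2\beta_n$ thus total at most
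$$\sum_{j=1}^N\sqrt{2KL_T/j}\le2\sqrt{2KNL_T}.$$
Since $\psi$ is nonincreasing, the terms $\psi(n)$ of the delayed mode total at most $\Lambda$. Adding the two modes proves the lemma. □

### A.2 The credit rule is a floor function

**Lemma 2** (Rounding within an epoch)**.** *The first $r$ rounds of any epoch cost at most $rb$, and their quantized indices $\widetilde U_{A_t}(t)$ sum to at least $rz^*-1$.*

*Proof.* A vertex target gives cost $rc^*\le rb$ and sum $rz^*$. For an edge target, write
$$(b,z^*)=(1-\theta)(c_\ell,z_\ell)+\theta(c_h,z_h),\qquad0<\theta<1.$$
If $h$ was played $k$ times in the first $r-1$ rounds, the quantity tested by Eq. (6) in round $r$ is
$$W+b-c_h=r(b-c_\ell)-(k+1)(c_h-c_\ell)=(c_h-c_\ell)(r\theta-k-1).$$
So $h$ is played exactly when $k+1\le r\theta$. By induction, it is played $\lfloor r\theta\rfloor$ times in the first $r$ rounds. With $f=r\theta-\lfloor r\theta\rfloor\in[0,1)$, these rounds have cost $rb-f(c_h-c_\ell)\le rb$ and index sum $rz^*-f(z_h-z_\ell)\ge rz^*-1$. □

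### A.3 Proof of Theorem 1

*Proof.* If $B=0$ or $B\ge Tc_{\max}$, every round costs at most $b$. Otherwise, summing Lemma 2 over the epochs up to round $t$ bounds the spending by $tb$. This proves feasibility, and hence $N_{\mathrm I}\le M_B$.

We next show that, on the event of Lemma 1,
$$TF\le\sum_{t=1}^TU_{A_t}(t)+T\varepsilon+J.\tag{11}$$
If $B=0$, then $F$ is the best delayed mean. If $B\ge Tc_{\max}$, it is the best immediate mean. In both cases the greedy choice has $U_{A_t}(t)\ge F$, which gives Eq. (11).

In the remaining case, Eq. (5) gives $V_a\le\widetilde U_a(t)\le U_a(t)+\varepsilon$. Take a maximizer in Eq. (2) and put all its delayed weight on point $0$. This yields a point of the polygon with cost at most $b$ and height at least $F$, so $z^*\ge F$ in every epoch. Each of the $K+1$ coordinates $z_j$ only moves down the grid, at most $\lceil1/\varepsilon\rceil$ times, so there are at most $J$ epochs. Summing Lemma 2 over them gives $\sum_t\widetilde U_{A_t}(t)\ge TF-J$, and Eq. (11) follows.

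By Eq. (11) and Lemma 1, with probability at least $1-T^{-2}$,
$$TF-\sum_{t=1}^TV_{A_t}\le J+T\varepsilon+S(M_B)+S(T)+\Lambda .$$
The left side never exceeds $T$, so Eq. (3) gives Eq. (8).

Finally, take $\varepsilon=\varepsilon_T$. If $T\ge K+1$, then $J+T\varepsilon\le K+2+2\sqrt{(K+1)T}$ and $K\le\sqrt{KT}$, so Eqs. (7)–(8) give Eq. (9). If $T\le K$, then $R_B(T)\le T\le\sqrt{KT}$. □

## B Consequences and Clock Conventions

### B.1 Proofs of the corollaries

*Proof of Corollary 1.* If $g(\infty)=0$, then $u_k\to0$. Averaging gives $\psi(n)\to0$, and averaging again gives $\Lambda/T\to0$. The other terms of Eq. (8) are $\widetilde O(\sqrt{KT})$, uniformly in the instance. For the power law, $u_k\le k^{-\alpha}$ gives $\psi(n)\le n^{-\alpha}/(1-\alpha)$. Hence
$$\Lambda\le\frac1{1-\alpha}\sum_{j=1}^T(K/j)^\alpha\le\frac{K^\alpha T^{1-\alpha}}{(1-\alpha)^2}.\qquad\square$$

*Proof of Corollary 2.* On the event of Lemma 1, the greedy choice satisfies $U_{A_t}(t)-C_{A_t}\ge\max_a(V_a-C_a)$, so $\Delta_{A_t}\le U_{A_t}(t)-V_{A_t}$. Since $\sqrt{N_{\mathrm I}}+\sqrt{N_{\mathrm D}}\le\sqrt{2T}$, we have $S(N_{\mathrm I})+S(N_{\mathrm D})\le2K+4\sqrt{KTL_T}$. The complementary event adds at most $GT\cdot T^{-2}$. □

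### B.2 Clocks that depend on the submission round

The notation of PW also allows an envelope $u_{s,t}$ that is not a function of age alone. It is the supremum of $g$ over the delays that leave request $s$ pending at decision $t$, and $\Psi_g^{\mathrm{cert}}(T)=\sup_s\sum_{k=1}^Tu_{s,s+k}$.

That set of delays shrinks as $t$ grows, so $u_{s,s+k}\le\Psi_g^{\mathrm{cert}}(T)/k$ for $k\le T$. Distinct ages now give Eq. (10) with $\psi(n)=\Psi_g^{\mathrm{cert}}(T)(1+\log T)/n$. The rest of Appendix A is unchanged, with $\Lambda\le K\Psi_g^{\mathrm{cert}}(T)(1+\log T)^2$. Feasibility and Eq. (9) therefore hold for every clock.

To remove the second logarithm from the explicit bound in this generality, one can total the pending terms in Lemma 1 as PW does. The $j$-th request to a delayed action enters only averages with denominator at least $j$, and does so at most once per age. It thus contributes at most $\Psi_g^{\mathrm{cert}}(T)/j$. Summing over $j\le T$ and the $K$ arms gives Eq. (8) with $K\Psi_g^{\mathrm{cert}}(T)(1+\log T)$ in place of $\Lambda$.
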